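\documentclass[12pt]{amsart}
\usepackage{mathrsfs, amsmath, amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\title{Range of the inverse flow and optimal density bounds for the free Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi showed that the inverse flow of the free Jacobi process associated with a single projection defines an Aleksandrov-Clark measure with bounded density, and they determined the real section of its range. We prove that the two endpoints of this section yield a lower and an upper bound for the spectral density of the liberation of \emph{any} two projections $P,Q$ with traces in $(0,1)$, at any time $t>0$. The endpoints depend only on $t$ and on $\kappa = \max(|2\tau(P)-1|, |2\tau(Q)-1|)$, and for each $(\kappa,t)$ neither can be improved. The upper bound is attained exactly by orthogonal projections of equal trace, up to taking complements. For any prescribed traces, it is asymptotically sharp as $t \to 0$ and as $t \to \infty$. We also prove that the first integral of the flow of any pair is subordinate to that of a single projection with the same $\kappa$. For a single projection, we compute the supremum of the Aleksandrov-Clark density, prove the inclusion of the boundary of the range which Demni and Hamdi left open, and show that this range is not a Jordan domain when $\kappa>0$.
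\end{abstract}

\maketitle

\section{Introduction}
Let $P$ and $Q$ be two projections in a finite von Neumann algebra and let $(Y_t)_{t \geq 0}$ be a free unitary Brownian motion which is free from them. The pair $(P, Y_tQY_t^{\star})$ is Voiculescu's liberation process (\cite{Voi}), and its angle operator $J_t = PY_tQY_t^{\star}P$ is the free Jacobi process (\cite{Dem}). The spectral distribution of $J_t$ is encoded by that of the unitary operator $U_t = (2P-{\bf 1})Y_t(2Q-{\bf 1})Y_t^{\star}$, say $\nu_t$. When both traces equal $1/2$, the measure $\nu_t$ is the free multiplicative convolution of $\nu_0$ with the distribution of $Y_{2t}$ (\cite{DHH} for $P=Q$, \cite{Izu-Ued} in general). In that case, Collins and Kemp bounded the density of $J_t$ by $C(t)/\sqrt{x(1-x)}$ (\cite{Col-Kem}), and the best constant can be read from Biane's subordination theorem (\cite{Biane3}). The additive model for such estimates is Biane's sharp bound $1/(\pi\sqrt{t})$ for the density of a free convolution with a semicircle law of variance $t$ (\cite{Biane2}).

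For other traces, $\nu_t$ keeps an atom at $1$ or at $-1$ which repels the rest of the spectrum, and the description by a convolution is lost. For $P=Q$, Demni and Hmidi computed the flow governing $\nu_t$ (\cite{Dem-Hmi}). Demni and Hamdi then proved that it is univalent in a domain $\Lambda_{\kappa,t}$ and that its inverse defines an Aleksandrov-Clark measure with bounded density (\cite{Dem-Ham}). They found the real section of $\Lambda_{\kappa,t}$, which is an interval $(\ell,r)$ in their variable $a$. They also pointed out that their estimates would be much improved by the inclusion $\partial\Lambda_{\kappa,t} \subset \{|\xi_{2t}(a)| \leq 1\}$, where $\xi_{2t}$ is the inverse of the Herglotz transform of $Y_{2t}$, and left this inclusion open. Arbitrary pairs were studied by Izumi and Ueda (\cite{Izu-Ued}) and by Hamdi (\cite{Ham1}, \cite{Ham2}, \cite{Ham3}). The closest result to ours is Proposition 4.3 in \cite{Ham3}, according to which the continuous part of $\nu_t$ has a bounded density $\rho_t$. As in \cite{Dem-Ham}, no value of the bound is given. The single projection was recently revisited in \cite{Dem-Ham2} by means of a Riccati equation.

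In this paper, we determine how far these boundedness results can be pushed. It turns out that the interval found in \cite{Dem-Ham} controls all pairs of projections. Assume that both traces lie in $(0,1)$ and set $\kappa = \max(|2\tau(P)-1|, |2\tau(Q)-1|)$. The stationary density has the form $\sqrt{(1-W)_+}$, for an explicit function $W$ with infimum $\kappa^2$. We prove that, whatever the initial position of $P$ and $Q$,
\begin{equation*}
\sqrt{(\ell^2 - W(\theta))_+} \leq \rho_t(\theta) \leq \sqrt{r^2-\kappa^2}
\end{equation*}
for every $t>0$ and almost every $\theta$. For each $(\kappa,t)$, a single projection shows that $\ell$ cannot be increased, and two orthogonal projections of equal trace show that $r$ cannot be decreased. Up to complements, the latter are the only pairs attaining the upper bound. When the two traces are prescribed and are neither equal nor complementary, we do not find the best constant at a fixed time, but we show that the upper bound is asymptotically sharp for small and for large times.

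The single projection is extremal in a second sense. The flow of any pair has a first integral $K_t$, which is known to be subordinate to its own initial value. We prove that it is also subordinate to the first integral of a single projection with the same $\kappa$. This is in the spirit of the subordination theorems of \cite{Biane3} and \cite{Voi2}, although our proof only uses ordinary differential equations. We then locate the range of $K_t$. This gives the exact supremum of the Aleksandrov-Clark density of \cite{Dem-Ham} and proves the inclusion left open there, together with its analogue for every pair.

The text is arranged in the following way. Section 2 collects the notations and the known facts we rely on. Section 3 contains the subordination theorem and the estimates on the range of the inverse flow. In Section 4, we derive the two bounds on the density and discuss their optimality. In the last section, we show that $\Lambda_{\kappa,t}$ has a slit as soon as $\kappa>0$, so that the inverse flow does not extend to a homeomorphism of the closed disc.

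\section{Reminder and notations}
Throughout, $\mathscr{A}$ is a von Neumann algebra with a faithful normal tracial state $\tau$, the projections $P, Q \in \mathscr{A}$ have traces in $(0,1)$, and $Y$ is $\star$-free from $\{P,Q\}$. Set
\begin{equation*}
p := |\tau(P)+\tau(Q)-1|, \qquad q := |\tau(P)-\tau(Q)|,
\end{equation*}
so that $\kappa = p+q \in [0,1)$. The measure
\begin{equation*}
\mu_t := \nu_t - p\delta_1 - q\delta_{-1}
\end{equation*}
on the unit circle $\T$ is positive, of mass $1-\kappa$. Indeed, with $Q_t = Y_tQY_t^{\star}$, the operator $U_t$ equals $1$ on $P \wedge Q_t$ and on $({\bf 1}-P) \wedge ({\bf 1}-Q_t)$, it equals $-1$ on the two other meets, and $\tau(E \wedge F) \geq \tau(E)+\tau(F)-1$ for any projections $E,F$. Besides, $\mu_t$ is invariant under complex conjugation since $2P-{\bf 1}$ conjugates $U_t$ to $U_t^{\star}$.

Let $H_t(z) = \int_{\T}(\zeta+z)/(\zeta-z)\,\nu_t(d\zeta)$ be the Herglotz transform of $\nu_t$ in the open unit disc $\D$, and set
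\begin{equation*}
y = y(z) := \frac{1+z}{1-z}, \qquad V := py+\frac{q}{y}, \qquad L_t := H_t - V.
\end{equation*}
Then $L_t$ is the Herglotz transform of $\mu_t$. Since $L_t$ and $L_t+2V$ have positive real parts, the functions
\begin{equation*}
K_t := \sqrt{L_t(L_t+2V)} = \sqrt{H_t^2-V^2}, \qquad s_t := \kappa^2+K_t^2
\end{equation*}
are analytic in $\D$, with $\Re K_t>0$ and $s_t(0)=1$ (square roots are principal). Thus $K_t/\sqrt{1-\kappa^2}$ is the Herglotz transform of a probability measure $N_t$. On the circle, $y(e^{i\theta}) = i\cot(\theta/2)$, so that $V$ is purely imaginary and
\begin{equation}\label{Pot}
W(\theta) := \kappa^2 - V(e^{i\theta})^2 = \frac{p^2}{\sin^2(\theta/2)} + \frac{q^2}{\cos^2(\theta/2)}
\end{equation}
has infimum $\kappa^2$.

The only input we need from free stochastic calculus is the following equation (\cite{Ham1}, Proposition 2.3; see \cite{Dem-Hmi} for $P=Q$ and \cite{Col-Kem}, Theorem 1.4, for an equivalent form):
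\begin{equation}\label{Pde}
\partial_tH_t = -\frac{z}{2}\partial_z\left[H_t^2-V^2\right], \qquad t \geq 0, \quad z \in \D.
\end{equation}
Call a \emph{characteristic} a $\D$-valued solution of the radial L\"owner equation $\dot{z}_u = z_uH_u(z_u)$. By \eqref{Pde}, $K_u(z_u)$ does not depend on $u$. Since $|z_u|$ is nondecreasing, each $z \in \D$ is the endpoint $z_t$ of a unique characteristic $(z_u)_{0 \leq u \leq t}$. The map $z_t \mapsto z_0$ is univalent and fixes the origin, where its derivative is $e^{-t}$. Since $H_u$ is real on $(-1,1)$, the sign of $\Im z_u$ is constant along a characteristic.

The superscript $\circ$ refers to the case of a single projection, that is, $P=Q$ with $|2\tau(P)-1| = \kappa$. Then $p=\kappa$, $q=0$ and $L_0^{\circ} = (1-\kappa)y$. The map $z_t \mapsto z_0$ is the inverse flow $\psi_{\kappa,t}^{-1}$ of \cite{Dem-Ham}, its range is $\Lambda_{\kappa,t}$, and
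\begin{equation*}
K_t^{\circ} = \sqrt{1-\kappa^2}\; y \circ \psi_{\kappa,t}^{-1}.
\end{equation*}
In particular, $K_t^{\circ}$ and $s_t^{\circ}$ are univalent, and $N_t^{\circ}$ is the Aleksandrov-Clark measure of $\psi_{\kappa,t}^{-1}$ at $z=1$. The variable $a$ of \cite{Dem-Ham} is $\sqrt{\kappa^2+(1-\kappa^2)y^2}$. We work with its square and put
\begin{equation*}
\Omega_{\kappa,t} := s_t^{\circ}(\D) = \{\kappa^2+(1-\kappa^2)y(z)^2, \; z \in \Lambda_{\kappa,t}\} \subset \C \setminus (-\infty,\kappa^2].
\end{equation*}

Finally, fix $t>0$ and recall from \cite{Biane1} the map
\begin{equation*}
\xi_{2t}(a) := \frac{a-1}{a+1}e^{ta}.
\end{equation*}
Let $d_{2t}$ be the root in $(0,1)$ of $\tanh(td/2) = d$ if $t>2$, and let $d_{2t} = 0$ otherwise. Define $\ell = \ell_{\kappa,t} \in [0,1)$, $r = r_{\kappa,t}>1$ and $M = M_{\kappa,t}$ by
\begin{equation}\label{Const}
\ell := \max(\kappa, d_{2t}), \qquad \int_{\kappa}^1\frac{2\,dx}{r^2-x^2} = t, \qquad M := \sqrt{r^2-\kappa^2}.
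\end{equation}
The equation for $r$ also reads $\xi_{2t}(r) = (r-\kappa)/(r+\kappa)$, so that $(\ell,r)$ is the interval appearing in Lemma 2 of \cite{Dem-Ham}. Bounding the integrand in \eqref{Const} by its values at the endpoints gives
\begin{equation}\label{Size}
\max\left(1-\kappa^2, \frac{2(1-\kappa)}{t}\right) \leq M^2 \leq 1-\kappa^2+\frac{2(1-\kappa)}{t}.
\end{equation}

\section{Range of the inverse flow: subordination and Aleksandrov-Clark measures}
In this section, we compare an arbitrary pair with a single projection, then we study $\Omega_{\kappa,t}$. Given a characteristic, we write $y, V, H, L$ for the values at time $u$ and at the point $z_u$, and $K, s$ for the constant values of $K_u(z_u), s_u(z_u)$. We also set
\begin{equation*}
A_u := Ly, \qquad B_u := L/y,
\end{equation*}
so that
\begin{equation}\label{AB}
AB = L^2, \qquad A/B = y^2, \qquad K^2 = AB+2pA+2qB.
\end{equation}
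The comparison is possible because $A$ and $B$ solve an equation which involves the traces only through $\kappa$. For $P=Q$, a Riccati equation of this kind appears in \cite{Dem-Ham2}, Section 2.1.

\begin{lem}\label{LemRic}
Along any characteristic, both $A$ and $B$ solve
\begin{equation}\label{Ric}
2\dot{w} = (w+\kappa)^2-s.
\end{equation}
\end{lem}
\begin{proof}
We have $\dot{y} = (y^2-1)H/2$, and differentiating $L^2+2LV = K^2$ gives $H\dot{L} = -L\dot{V}$. Hence
\begin{equation*}
\frac{\dot{y}}{y} = \frac{y^2-1}{2}\left(B+p+\frac{q}{y^2}\right), \qquad \frac{\dot{L}}{L} = -\frac{y^2-1}{2}\left(p-\frac{q}{y^2}\right).
\end{equation*}
Adding and subtracting, we get $2\dot{A} = (A-B)(A+2q)$ and $2\dot{B} = (B-A)(B+2p)$. By \eqref{AB}, the right-hand sides are $A^2+2\kappa A-K^2$ and $B^2+2\kappa B-K^2$.
\end{proof}

If $w$ solves \eqref{Ric}, then $g(u) = \exp(-\frac12\int_0^u(w+\kappa))$ solves $4\ddot{g} = sg$. In particular, if $w(0) = 1-\kappa$, then $g(u)$ equals
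\begin{equation}\label{Deff}
f_u(s) := \cosh\frac{u\sqrt{s}}{2} - \frac{1}{\sqrt{s}}\sinh\frac{u\sqrt{s}}{2}.
\end{equation}

Next, we need the constraint which positivity imposes on $L$. For $z \in \D$, let $\mathcal{L}_z$ be the convex hull of the arc
\begin{equation*}
\left\{\frac{1}{c/y+(1-c)y}, \; 0 \leq c \leq 1\right\}
\end{equation*}
joining $1/y$ to $y$. It is a compact subset of the open right half-plane which depends continuously on $z$. This region goes back to Rogosinski's work on typically real functions (\cite{Rog}), and we check the few properties we use.

\begin{lem}\label{LemLens}
Let $\Im z>0$ and $\vartheta := \arg(y^2) \in (0,\pi)$.
\begin{enumerate}
\item The map $m(h) = (y-h)/(h-1/y)$ sends $\mathcal{L}_z$ onto the sector $\{0 \leq \arg m \leq \vartheta\} \cup \{0,\infty\}$, and $\mathcal{L}_z$ is stable under $h \mapsto 1/h$.
\item Each $h \in \mathcal{L}_z$ has the form $\alpha y+\beta/y$ with $\alpha,\beta \geq 0$ and $\alpha+\beta \geq 1$.
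\item $\mathcal{L}_z$ contains the value at $z$ of the Herglotz transform of any probability measure on $\T$ which is invariant under conjugation.
\end{enumerate}
\end{lem}
\begin{proof}
The M\"obius map $m$ sends the chord $[1/y,y]$ onto $[0,\infty]$, and the point of the arc with parameter $c$ to $y^2(1-c)/c$. The set $\mathcal{L}_z$ is the circular segment bounded by these two curves, and $m(\infty) = -1$ lies outside the sector. This gives the first claim, and the stability follows from $m(1/h) = y^2/m(h)$.

It suffices to prove (2) on the arc. If $v = c/y+(1-c)y$, then
\begin{equation*}
\frac1v = \frac{\overline{v}}{|v|^2} = \frac{c|y|^{-2}}{|v|^2}\,y + \frac{(1-c)|y|^2}{|v|^2}\,\frac1y,
\end{equation*}
and the two coefficients add up to at least one by convexity of $|\cdot|^2$. Finally, (3) follows from
\begin{equation}\label{Kernel}
\frac12\left[\frac{e^{i\theta}+z}{e^{i\theta}-z} + \frac{e^{-i\theta}+z}{e^{-i\theta}-z}\right] = \frac{1}{\cos^2(\theta/2)/y+\sin^2(\theta/2)\,y}. \qedhere
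\end{equation}
\end{proof}

Along a characteristic in the upper half-disc, the lemma shows that
\begin{equation}\label{InLens}
\frac{L}{1-\kappa}, \quad \frac{1-\kappa}{L}, \quad \frac{L+2V}{1+\kappa} \quad \text{belong to } \mathcal{L}_{z_u}.
\end{equation}
Since $\Im[(y-1/y)(\alpha y+\beta/y)] = \Im(\alpha y^2-\beta/y^2)$, we deduce from (2) that
\begin{equation}\label{Signs}
\Im(A-B)>0, \qquad \Im[(y-1/y)V] \geq 0.
\end{equation}
Applying (2) to $(1-\kappa)/L$, we also get
\begin{equation}\label{Comb}
1-\kappa = \alpha_uA_u+\beta_uB_u \quad \text{for some } \alpha_u,\beta_u \geq 0 \text{ with } \alpha_u+\beta_u \geq 1.
\end{equation}
The key point is that a solution of \eqref{Ric} cannot leave the moving region $L\mathcal{L}_{z_u}$.

\begin{pro}\label{ProTrap}
Let $(z_u)_{0 \leq u \leq t}$ be a characteristic and let $w_1,w_2$ solve \eqref{Ric} with
\begin{equation*}
w_1(0) = 1-\kappa, \qquad w_2(0) = \frac{K^2}{1+\kappa}.
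\end{equation*}
Then $w_1,w_2$ are defined on $[0,t]$ and $w_j(u)/L_u(z_u) \in \mathcal{L}_{z_u}$ there.
\end{pro}
\begin{proof}
Assume first that $\Im z_t>0$ and let $w$ be $w_1$ or $w_2$. The claim holds at $u=0$ by \eqref{InLens}. If $w(0)$ equals $A_0$ or $B_0$, then $w=A$ or $w=B$ and we are done. Otherwise, as long as $w$ is defined,
\begin{equation*}
m_u := \frac{y-w/L}{w/L-1/y} = \frac{A-w}{w-B}
\end{equation*}
is finite and nonzero, and \eqref{Ric} gives $\dot{m}_u/m_u = (A-B)/2$. On the other hand, $\vartheta_u = \arg(y^2)$ has derivative $\Im[(y-1/y)H]$. By \eqref{Signs},
\begin{equation*}
0 \leq \frac{d}{du}\arg m_u = \frac12\Im(A-B) \leq \Im(A-B)+\Im[(y-1/y)V] = \dot{\vartheta}_u.
\end{equation*}
The inequalities $0 \leq \arg m_u \leq \vartheta_u$ therefore persist, which means that $w/L \in \mathcal{L}_{z_u}$. In particular, $w$ remains bounded and is defined on $[0,t]$.

The case $\Im z_t<0$ follows by conjugation. The bound obtained on $w$ is locally uniform in $z_t \in \D$, so the case of a real $z_t$ follows by continuous dependence on the data.
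\end{proof}

\begin{thm}\label{ThmSub}
For any pair $(P,Q)$ and any $t>0$, there is an analytic map $\omega_t: \D \to \D$ with $\omega_t(0)=0$ such that
\begin{equation*}
K_t = K_t^{\circ} \circ \omega_t,
\end{equation*}
where $K_t^{\circ}$ corresponds to a single projection with the same $\kappa$. Equivalently, $s_t(\D) \subset \Omega_{\kappa,t}$.
\end{thm}
\begin{proof}
Let $z \in \D$, let $K = K_t(z)$, and apply Proposition \ref{ProTrap} to the characteristic ending at $z$. Both $w_1/L$ and $w_2/L$ have positive real parts, so $w_2/w_1$ is a continuous map from $[0,t]$ to $\C \setminus (-\infty,0]$.

Since $\Re K>0$, there is $\zeta_0 \in \D$ with $\sqrt{1-\kappa^2}\,y(\zeta_0) = K$. Consider the characteristic $(\zeta_u)$ of the single projection starting at $\zeta_0$. It has the same value of $s$, and
\begin{equation*}
B_0^{\circ} = 1-\kappa, \qquad A_0^{\circ} = (1-\kappa)y(\zeta_0)^2 = \frac{K^2}{1+\kappa}.
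\end{equation*}
By Lemma \ref{LemRic} and \eqref{AB}, $y(\zeta_u)^2 = w_2(u)/w_1(u)$ for all $u \leq t$ at which $\zeta_u$ is defined. As $y^2$ maps $\D$ conformally onto $\C \setminus (-\infty,0]$, the point $\zeta_u$ stays in a compact subset of $\D$. It is thus defined up to time $t$, and $K = K_t^{\circ}(\zeta_t)$. Hence $K_t(\D) \subset K_t^{\circ}(\D)$, and we may take $\omega_t = (K_t^{\circ})^{-1} \circ K_t$.
\end{proof}

We now turn to $\Omega_{\kappa,t}$. For a single projection, $B_0 = 1-\kappa$, and the logarithmic derivative of $(1+z_u)^2/(4z_u)$ is $-H/y = -(B+\kappa)$. At $u=0$, this function equals $y^2/(y^2-1) = (s-\kappa^2)/(s-1)$. With \eqref{Deff}, we recover the formula of \cite{Dem-Hmi} for the flow in the form
\begin{equation}\label{Flow}
\frac{(1+z)^2}{4z} = X_t(s_t^{\circ}(z)), \qquad X_t(s) := \frac{s-\kappa^2}{s-1}f_t(s)^2.
\end{equation}

\begin{pro}\label{ProRange}
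Let $\kappa \in [0,1)$ and $t>0$. The function $X_t$ has a unique critical point $b^2 = b_{\kappa,t}^2$ in $(1,\infty)$, and the following statements hold.
\begin{enumerate}
\item If $t>2$, then $\Re s \geq d_{2t}^2$ on $\Omega_{\kappa,t}$.
\item $|\xi_{2t}(\sqrt{s})|<1$ on $\Omega_{\kappa,t}$.
\item $|s-\kappa^2| \leq b^2-\kappa^2$ on $\Omega_{\kappa,t}$.
\item Each point of $(1,b^2)$ is the center of a disc $D$ such that $D \setminus \R \subset \Omega_{\kappa,t}$.
\item $s_t^{\circ}(z) \to \ell^2$ as $z \to -1$ along the real axis.
\end{enumerate}
\end{pro}
\begin{proof}
If $f_t(s)=0$, an integration by parts in $4\ddot{f} = sf$ gives $s\int_0^t|f_u|^2du = 2-4\int_0^t|\dot{f}_u|^2du$. The zeros $\lambda_1 \geq \lambda_2 \geq \dots$ of $f_t$ are therefore real. By \eqref{Deff}, $\lambda_1 = d_{2t}^2$ if $t>2$ and $\lambda_1 \leq 0$ otherwise, so that $\ell^2 = \max(\kappa^2,\lambda_1)$. Since $f_t$ is entire of order $1/2$, Hadamard's theorem gives
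\begin{equation*}
f_t(s) = e^{-t/2}\prod_{j \geq 1}\frac{s-\lambda_j}{1-\lambda_j}, \qquad \sum_{j \geq 1}\frac{1}{1-\lambda_j}<\infty.
\end{equation*}
On the upper half-plane $\C^+$, taking arguments in $(0,\pi)$, the function
\begin{equation*}
\Gamma(s) := \arg(s-1)-\arg(s-\kappa^2)-2\sum_{j \geq 1}\arg(s-\lambda_j)
\end{equation*}
is then a continuous argument of $1/X_t$, and $\Gamma<\pi$.

The map $s_t^{\circ}$ is univalent, real on $(-1,1)$ and has a positive derivative at the origin. Hence it sends the upper half-disc onto $\Omega^+ := \Omega_{\kappa,t} \cap \C^+$. By \eqref{Flow}, $\Gamma \circ s_t^{\circ}$ is a continuous argument of $4z/(1+z)^2 \in \C^+$ on this half-disc, and it tends to $\pi/2$ as $z \to 0$ along the imaginary axis. Consequently,
\begin{equation}\label{Gamma}
0<\Gamma<\pi \quad \text{on } \Omega^+.
\end{equation}
Note that $\Omega^+$ and its conjugate have a dense union in $\Omega_{\kappa,t}$.

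(1) By \eqref{Gamma}, $2\arg(s-\lambda_1)<\pi$ on $\Omega^+$, that is, $\Re s>\lambda_1$.

(2) With $\xi = \xi_{2t}(\sqrt{s})$, formula \eqref{Deff} gives
\begin{equation*}
\frac{4\xi}{(1+\xi)^2} = \frac{s-1}{sf_t(s)^2}.
\end{equation*}
On $\Omega^+$, the right-hand side has argument $\arg(s-1)-\arg s-2\sum_j\arg(s-\lambda_j)$, which lies in $[\Gamma(s),\pi)$. It is thus not real, whence $|\xi| \neq 1$. As $\Omega^+$ is connected and $\xi \to 0$ when $s \to 1$, we get $|\xi|<1$ on $\Omega^+$. Therefore $|\xi| \leq 1$ on $\Omega_{\kappa,t}$, and the inequality is strict by the maximum principle.

(3) Using $\arg(s-c) = \Im s\int_{-\infty}^c|s-\lambda|^{-2}d\lambda$ for real $c$, write $\Gamma(s) = I(s)\,\Im s$, where
\begin{equation*}
I(s) := \int_{-\infty}^1\frac{\chi(\lambda)\,d\lambda}{|s-\lambda|^2}, \qquad \chi(\lambda) := 1-{\bf 1}_{\{\lambda<\kappa^2\}}-2\,\#\{j, \; \lambda_j>\lambda\}.
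\end{equation*}
The function $I$ is continuous off $(-\infty,1]$ and equals $-X_t'/X_t$ on $(1,\infty)$. Moreover, $\chi=1$ on $(\ell^2,1)$ and $\chi \leq 0$ on $(-\infty,\ell^2)$. For $x>1$, the ratio $(x-\ell^2)/(x-\lambda)$ decreases with $x$ if $\lambda>\ell^2$ and increases if $\lambda<\ell^2$. Hence $(x-\ell^2)^2I(x)$ is strictly decreasing. Since $X_t$ tends to $+\infty$ at both ends of $(1,\infty)$, it has exactly one critical point $b^2$ there, with $I>0$ on $(1,b^2)$ and $I<0$ on $(b^2,\infty)$.

Now let $s \in \C^+$ be such that $x := \kappa^2+|s-\kappa^2| \geq b^2$. The positive function
\begin{equation*}
G(\lambda) := \frac{|s-\lambda|^2}{(x-\lambda)^2} = 1+2(x-\Re s)\frac{\lambda-\kappa^2}{(x-\lambda)^2}
\end{equation*}
is at most $1$ on $(-\infty,\kappa^2]$ and is nondecreasing on $[\kappa^2,1]$. Thus $\chi/G \leq \chi/G(\ell^2)$ on $(-\infty,1)$, and $I(s) \leq I(x)/G(\ell^2) \leq 0$. By \eqref{Gamma}, $s \notin \Omega^+$.

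(4) The open set $\Omega^+$ is relatively closed in $\{s \in \C^+, \, \Gamma(s)>0\}$. Indeed, if $s_t^{\circ}(z_n)$ tends to a point $s$ of this set, then $(1+z_n)^2/(4z_n)$ tends to the nonreal number $X_t(s)$, so that $z_n$ converges in $\D$. Each point of $(1,b^2)$ is the center of a disc on which $I>0$. The union of the upper halves of these discs is connected, and it meets $\Omega^+$ near $s=1$. It is therefore contained in $\Omega^+$, and we conclude by symmetry.

(5) The function $s_t^{\circ}$ increases on $(-1,0]$. Its limit at $-1$ is at least $\kappa^2$, hence lies in $[\ell^2,1)$ by (1). By \eqref{Flow}, this limit is a zero of $X_t$, and the only one in $[\ell^2,1)$ is $\ell^2$.
\end{proof}

The next corollary gives the sharp form of Corollary 1 in \cite{Dem-Ham} and settles the inclusion left open in Section 5 of that paper.

\begin{cor}\label{CorClark}
For any pair $(P,Q)$ and any $t>0$, the measure $N_t$ has a density $n_t$ with respect to $d\theta/(2\pi)$, and
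\begin{equation*}
\|n_t\|_{\infty} \leq \|n_t^{\circ}\|_{\infty} = \sqrt{\frac{b_{\kappa,t}^2-\kappa^2}{1-\kappa^2}}, \qquad \int_{-\pi}^{\pi}\Phi(n_t)\,d\theta \leq \int_{-\pi}^{\pi}\Phi(n_t^{\circ})\,d\theta
\end{equation*}
for every convex function $\Phi$ on $\R$. Moreover, $|\xi_{2t}(\sqrt{s_t})|<1$ in $\D$, and
\begin{equation*}
\partial\Lambda_{\kappa,t} \subset \{|\xi_{2t}(a)| \leq 1\}.
\end{equation*}
\end{cor}
\begin{proof}
By Theorem \ref{ThmSub} and Proposition \ref{ProRange}(3), $|K_t|^2 \leq b^2-\kappa^2$. Hence $N_t$ has a bounded density, whose essential supremum is $\sup_{\D}\Re K_t/\sqrt{1-\kappa^2}$. By (4), $b^2$ lies in the closure of $\Omega_{\kappa,t}$, which gives the value of $\|n_t^{\circ}\|_{\infty}$.

Littlewood's subordination theorem (\cite{Dur}, Chapter 1) states that composition with a self-map of $\D$ fixing the origin does not increase the circular means of a subharmonic function. We apply it to $\Phi(\Re K_t^{\circ}/\sqrt{1-\kappa^2})$ and let the radius tend to one.

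The last two claims follow from (2), since $a$ extends continuously from $\D$ to $\overline{\D} \setminus \{1\}$ and since $1 \notin \overline{\Lambda_{\kappa,t}}$ by (3).
\end{proof}

The subordination also means that, among all pairs with a given $\kappa$, the single projection is at each time the farthest from its equilibrium. Let $\mathcal{W}_1$ denote the Wasserstein distance on $\T$ associated with the arc length, and let $\nu_{\infty}$ be the weak limit of $\nu_t$.

\begin{cor}
For any pair $(P,Q)$ and $0<t<t' \leq \infty$, we have $\mathcal{W}_1(\nu_t,\nu_{t'}) \leq \mathcal{W}_1(\nu_t^{\circ},\nu_{t'}^{\circ})$.
\end{cor}
\begin{proof}
We may assume $t'<\infty$. The domains $\Omega_{\kappa,u}$ decrease with $u$, so the functions $s_u$, $u \geq t$, are uniformly bounded. Comparing Taylor coefficients in \eqref{Pde} gives
\begin{equation*}
\int\varphi\,d(\nu_{t'}-\nu_t) = \frac{1}{4\pi}\int_t^{t'}\int_{-\pi}^{\pi}\varphi'(\theta)\,\Im s_u(e^{i\theta})\,d\theta\,du
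\end{equation*}
for trigonometric polynomials $\varphi$, then for Lipschitz functions by using Fej\'er means. By Littlewood's theorem, $\int|\Im s_u|\,d\theta \leq \int|\Im s_u^{\circ}|\,d\theta$. Since $\Im s_u^{\circ}(e^{i\theta})$ has the sign of $\theta \in (-\pi,\pi)$, the right-hand side is at most $\int|\theta|\,d(\nu_{t'}^{\circ}-\nu_t^{\circ})$ whenever $|\varphi'| \leq 1$. Kantorovich duality ends the proof.
\end{proof}

\section{Consequences: optimal bounds for the spectral density}
As observed in \cite{Ham3}, one has $(\Re L_t)^2 \leq |K_t|^2$. By the previous section, $\Re L_t$ is therefore bounded for $t>0$, so that
\begin{equation*}
\nu_t = p\delta_1+q\delta_{-1}+\rho_t(\theta)\frac{d\theta}{2\pi}, \qquad \|\rho_t\|_{\infty} = \sup_{\D}\Re L_t.
\end{equation*}
The radial limit $L_t(e^{i\theta})$ exists, is finite and is nonzero for almost every $\theta$, and we take $\rho_t(\theta) = \Re L_t(e^{i\theta})$. The resulting bound $\sqrt{b^2-\kappa^2}$ on $\rho_t$ is not optimal when $\kappa>0$ (see Section 5). To reach the best one, we compare $A$ and $B$ with the real solution $w_{\star}$ of
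\begin{equation*}
2\dot{w}_{\star} = (w_{\star}+\kappa)^2-r^2, \qquad w_{\star}(0) = 1-\kappa.
\end{equation*}
By \eqref{Const}, $w_{\star}$ decreases on $[0,t]$ and $w_{\star}(t)=0$. The comparison is a complex form of Picone's identity from Sturm-Liouville theory, which we project onto the real line in a suitable direction.

Let $\Im z>0$ and consider the characteristic ending at $z_t=z$. By \eqref{Signs}, there is a unique $\R$-linear map $\Pi_z: \C \to \R$ such that
\begin{equation*}
\Pi_z(1) = 1, \qquad \Pi_z(A_t) = \Pi_z(B_t).
\end{equation*}
Denote the latter common value by $\varepsilon(z)$, and set $\Delta(z) := M^2-\Pi_z(K_t(z)^2)$.

\begin{lem}\label{LemPic}
Let $w$ be $A$ or $B$, and let $E(u) = \exp(-\int_0^u\Re(w+\kappa))$. Then
\begin{equation}\label{Pic}
\Delta(z)\int_0^tE\,du = \int_0^t|w-w_{\star}|^2E\,du+2\varepsilon(z)E(t)+2\left[1-\kappa-\Pi_z(w(0))\right].
\end{equation}
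For at least one of the two choices of $w$,
\begin{equation}\label{Pic2}
\Delta(z)\int_0^tE\,du \geq \int_0^t|w-w_{\star}|^2E\,du.
\end{equation}
Moreover, if $\theta \in (0,\pi)$ and $L_t(e^{i\theta})$ exists with $\rho_t(\theta)>0$, then, as $z \to e^{i\theta}$ radially,
\begin{equation}\label{Lim}
\varepsilon(z) \to 0, \qquad \Delta(z) \to M^2-|L_t(e^{i\theta})|^2.
\end{equation}
\end{lem}
\begin{proof}
With $\sigma = w+\kappa$ and $\sigma_{\star} = w_{\star}+\kappa$, we have
\begin{align*}
\frac{d}{du}\left[2(w-w_{\star})E\right] &= \left[\sigma^2-\sigma_{\star}^2+r^2-s-(\sigma-\sigma_{\star})(\sigma+\overline{\sigma})\right]E
\\&= \left[M^2-K^2-|w-w_{\star}|^2\right]E.
\end{align*}
Integrating over $[0,t]$ and applying $\Pi_z$ gives \eqref{Pic}.

Next, apply $\Pi_z$ to \eqref{Comb}. At $u=t$, we get $1-\kappa = (\alpha_t+\beta_t)\varepsilon(z)$, whence $\varepsilon(z)>0$. At $u=0$, we get $1-\kappa = \alpha_0\Pi_z(A_0)+\beta_0\Pi_z(B_0)$ with $\alpha_0+\beta_0 \geq 1$, so that $\Pi_z(A_0)$ and $\Pi_z(B_0)$ cannot both exceed $1-\kappa$. This proves \eqref{Pic2}.

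Finally, write $L = L_t(e^{i\theta})$. Then $A_t \to iL\cot(\theta/2)$ and $B_t \to -iL\tan(\theta/2)$, and $iL$ is not real. Hence $\Pi_z$ converges to the linear form which fixes $1$ and vanishes at $iL$, namely $\zeta \mapsto \Re(\zeta\overline{L})/\Re L$. In particular $\varepsilon(z) \to 0$. Since $V(e^{i\theta})$ is purely imaginary, this form takes the value $|L|^2$ at $L(L+2V)$.
\end{proof}

\begin{thm}\label{ThmBound}
For any pair $(P,Q)$ and any $t>0$, we have $|L_t| \leq M_{\kappa,t}$ in $\D$ and, for almost every $\theta$,
\begin{equation}\label{Main}
\sqrt{\left(\ell_{\kappa,t}^2-W(\theta)\right)_+} \leq \rho_t(\theta) \leq M_{\kappa,t} = \sqrt{r_{\kappa,t}^2-\kappa^2}.
\end{equation}
\end{thm}
\begin{proof}
By \eqref{Pic2}, $\Delta \geq 0$. By \eqref{Lim} and by symmetry, $|L_t(e^{i\theta})| \leq M$ almost everywhere on $\{\rho_t>0\}$, which gives the upper bound in \eqref{Main}. The harmonic function
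\begin{equation*}
\Re\left(\frac{M^2}{L_t}-L_t\right) = \frac{\Re L_t}{|L_t|^2}\left(M^2-|L_t|^2\right)
\end{equation*}
thus has nonnegative radial limits almost everywhere. It is bounded from below since $\Re(1/L_t)>0$ and $\Re L_t$ is bounded, so it dominates the Poisson integral of these limits. Hence $|L_t| \leq M$ in $\D$.

The lower bound is void if $\ell=\kappa$, because $W \geq \kappa^2$. Otherwise $t>2$ and $\ell = d_{2t}$. Then \eqref{Pot}, Theorem \ref{ThmSub} and Proposition \ref{ProRange}(1) give, almost everywhere on $\T$,
\begin{equation*}
\rho_t^2 = (\Re H_t)^2 \geq \Re(H_t^2) = \Re s_t-W \geq \ell^2-W. \qedhere
\end{equation*}
\end{proof}

We now show that neither constant in \eqref{Main} can be improved.

\begin{thm}\label{ThmOpt}
Let $\kappa \in [0,1)$ and $t>0$.
\begin{enumerate}
\item A pair $(P,Q)$ with parameter $\kappa$ satisfies $\|\rho_t\|_{\infty} = M_{\kappa,t}$ if and only if there are $P' \in \{P,{\bf 1}-P\}$ and $Q' \in \{Q,{\bf 1}-Q\}$ such that $P'Q'=0$ and $\tau(P') = \tau(Q')$.
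\item For a single projection, the lower bound in \eqref{Main} fails on a set of positive measure as soon as $\ell_{\kappa,t}$ is replaced by a larger number.
\end{enumerate}
\end{thm}
\begin{proof}
Replacing one of the projections by its complement changes $U_t$ into $-U_t$ and exchanges $p$ and $q$. If $\tau(P) = \tau(Q) = (1-\kappa)/2$, then $\int\zeta\,\mu_0(d\zeta) = 4\tau(PQ)-(1-\kappa)$, so that $PQ=0$ exactly when $\mu_0 = (1-\kappa)\delta_{-1}$. The condition in (1) is therefore equivalent to
\begin{equation}\label{Extr}
\left(q=0 \text{ and } \mu_0 = (1-\kappa)\delta_{-1}\right) \quad \text{or} \quad \left(p=0 \text{ and } \mu_0 = (1-\kappa)\delta_1\right).
\end{equation}

Assume that \eqref{Extr} holds, say its first alternative. Then $L_0 = (1-\kappa)/y$. For the characteristic ending at $z \in (-1,0)$, we have $z_0 \in (-1,0)$, $A_0 = 1-\kappa$ and
\begin{equation*}
s = 1+(1-\kappa)^2\left(y(z_0)^{-2}-1\right)>1.
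\end{equation*}
Separating the variables in \eqref{Ric} gives
\begin{equation*}
t = \int_{\kappa+A_t}^1\frac{2\,dx}{s-x^2}.
\end{equation*}
As $z \to -1$, we have $0<A_t \leq My(z) \to 0$, whence $s \to r^2$ by \eqref{Const}. Thus $L_t(z)^2 = K^2-2\kappa A_t \to M^2$, and $\|\rho_t\|_{\infty} = M$.

Conversely, assume that $\|\rho_t\|_{\infty} = M$. Since $\rho_t \leq |L_t| \leq M$, it follows from \eqref{Lim} that there are points $z^n$ of the upper half-disc with
\begin{equation*}
\Delta(z^n) \to 0, \qquad |L_t(z^n)| \to M.
\end{equation*}
Let $A^n, B^n, s^n$ correspond to the characteristic ending at $z^n$. The numbers $s^n \in \Omega_{\kappa,t}$ are bounded. Passing to a subsequence, we may assume that they converge to some $s$ and that \eqref{Pic2} holds with the same choice of $w$ for all $n$. Suppose that this choice is $A$.

Let $g_n$ be the positive multiple of $\exp(-\frac12\int_0^u(A^n+\kappa))$ such that $|g_n(0)|+|\dot{g}_n(0)| = 1$. Since $4\ddot{g}_n = s^ng_n$, a further subsequence converges in $C^1([0,t])$ to a nonzero solution $g$ of $4\ddot{g} = sg$. Inequality \eqref{Pic2} reads
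\begin{equation*}
\int_0^t|2\dot{g}_n+(w_{\star}+\kappa)g_n|^2du \leq \Delta(z^n)\int_0^t|g_n|^2du,
\end{equation*}
so that $2\dot{g} = -(w_{\star}+\kappa)g$. It follows that $g$ does not vanish, that $s=r^2$, and that $A^n \to w_{\star}$ uniformly on $[0,t]$.

At time $t$, we get $A_t^n \to 0$ while $|A_t^nB_t^n| \to M^2$. Hence $B_t^n \to \infty$, and the last relation in \eqref{AB} forces $q=0$. At time $0$, the same relation and $M^2>1-\kappa^2$ give
\begin{equation*}
A_0^n \to 1-\kappa, \qquad B_0^n \to \frac{M^2}{1-\kappa}-2\kappa>1-\kappa.
\end{equation*}
As $y^2 = A/B$, the starting points of the characteristics converge to some $z_* \in (-1,0)$, and $y_*L_0(z_*) = 1-\kappa$ where $y_* = y(z_*) \in (0,1)$. By \eqref{Kernel}, this reads
\begin{equation*}
\int\frac{\mu_0(d\theta)}{\cos^2(\theta/2)/y_*^2+\sin^2(\theta/2)} = \mu_0(\T).
\end{equation*}
The integrand is smaller than one except at $\theta=\pi$, so $\mu_0 = (1-\kappa)\delta_{-1}$. If the choice of $w$ is $B$, the same argument with $(A,q,y)$ and $(B,p,1/y)$ exchanged gives the second alternative in \eqref{Extr}. This proves (1).

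For a single projection, Proposition \ref{ProRange}(5) shows that
\begin{equation*}
H_t(z)^2 = s_t^{\circ}(z)-\kappa^2+\kappa^2y(z)^2 \to \ell^2-\kappa^2
\end{equation*}
as $z \to -1$ along the real axis. Since $V(z) \to 0$, the Poisson integral of $\rho_t$ has the radial limit $\sqrt{\ell^2-\kappa^2}$ at $-1$. Now $W = \kappa^2/\sin^2(\theta/2)$ is continuous at $\theta=\pi$, where it equals $\kappa^2$. If the lower bound held almost everywhere with some $\ell'>\ell$, this radial limit would be at least $\sqrt{\ell'^2-\kappa^2}$, a contradiction.
\end{proof}

\begin{rem}
In $(P\mathscr{A}P,\tau/\tau(P))$, the spectral distribution of $J_t$ has on $(0,1)$ the density
\begin{equation*}
\frac{\rho_t(2\arccos\sqrt{x})}{2\pi\tau(P)\sqrt{x(1-x)}}
\end{equation*}
(\cite{Ham1}, Theorem 4.3). The estimate of Collins and Kemp therefore holds for all traces in $(0,1)$, with the constant $M_{\kappa,t}/(2\pi\tau(P))$ in this normalization. By Theorem \ref{ThmOpt}, this is the best constant valid for all initial positions when $\tau(Q) = \tau(P)$ or $\tau(Q) = 1-\tau(P)$.
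\end{rem}

For the remaining traces, the upper bound is not attained. Nested projections show that it is nevertheless sharp at both ends of the time axis.

\begin{pro}
Let $P \leq Q$ or $Q \leq P$, with arbitrary traces in $(0,1)$. Then $\|\rho_t\|_{\infty}/M_{\kappa,t}$ tends to $1$ as $t \to 0$ and as $t \to \infty$. More precisely,
\begin{equation*}
\|\rho_t\|_{\infty}^2 = \frac{2(1-\kappa)}{t}+O(1), \qquad t \to 0.
\end{equation*}
\end{pro}
\begin{proof}
By \eqref{Main}, $\|\rho_t\|_{\infty}^2 \geq \ell^2-\kappa^2$. As $t \to \infty$, both $\ell^2-\kappa^2$ and $M^2$ tend to $1-\kappa^2$.

Let now $t \leq 1$. If $\Re a>0$, $a \neq 1$ and $|\xi_{2t}(a)|<1$, then
\begin{equation*}
1+2t\Re a \leq e^{2t\Re a}<1+\frac{4\Re a}{|a-1|^2},
\end{equation*}
so that $|a-1|^2<2/t$. Corollary \ref{CorClark} thus gives $t|s_t|<6$ in $\D$. Since $\mu_0 = (1-\kappa)\delta_1$, we have $B_0 = 1-\kappa$ on every characteristic, hence $B_u+\kappa = -2\dot{f}_u(s)/f_u(s)$. By \eqref{Deff}, $f_u(s) = 1+O(t)$ and $\dot{f}_u(s) = O(1)$, uniformly for $u \leq t$ and $t|s|<6$. There is therefore an absolute constant $C$ such that $|B-w_{\star}|^2 \leq C$ on $[0,t]$ for all small $t$.

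Take $w=B$ in \eqref{Pic}. The last term vanishes, and $E(t)/\int_0^tE\,du$ is bounded independently of $z$. Then \eqref{Lim} yields
\begin{equation}\label{Low}
|L_t(e^{i\theta})|^2 \geq M^2-C \quad \text{almost everywhere on } \{\rho_t>0\}.
\end{equation}
Let $x_0 \geq L_t(0)>0$ be the largest real point of the closure of $L_t(\D)$. For $x>x_0$, the function $1/(L_t-x)$ is analytic and bounded, and its supremum norm is at least $1/(x-x_0)$. This norm is also the essential supremum of its boundary values. Letting $x$ decrease to $x_0$, we see that $x_0$ belongs to the essential range of $\theta \mapsto L_t(e^{i\theta})$. Hence $\|\rho_t\|_{\infty} \geq x_0$, and $x_0^2 \geq M^2-C$ by \eqref{Low}. We conclude using \eqref{Size} and \eqref{Main}.
\end{proof}

\section{Boundary behavior of the inverse flow}
When $\kappa=0$, the range of the inverse flow is a Jordan domain (\cite{Biane1}). The regularity of $\partial\Lambda_{\kappa,t}$ for other values of $\kappa$ is discussed in the last section of \cite{Dem-Ham}. The following result sets a limit on what can be hoped for there. It also accounts for the gap between the constants of Corollary \ref{CorClark} and of Theorem \ref{ThmBound}: they come from the two ends of a slit.

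\begin{pro}\label{ProSlit}
Let $\kappa \in (0,1)$ and $t>0$. Then $r^2<b^2$, and the segment $[r^2,b^2)$ is disjoint from $\Omega_{\kappa,t}$ but lies in the interior of its closure. Consequently, $\Lambda_{\kappa,t}$ is not a Jordan domain, and $\psi_{\kappa,t}^{-1}$ has no continuous injective extension to $\overline{\D}$.
\end{pro}
\begin{proof}
A point $s>1$ of $\Omega_{\kappa,t}$ comes from a real characteristic of the single projection, along which $B_0 = 1-\kappa$ and $B_t>0$. Separating the variables in \eqref{Ric}, we get
\begin{equation*}
t = \int_{\kappa+B_t}^1\frac{2\,dx}{s-x^2}<\int_{\kappa}^1\frac{2\,dx}{s-x^2},
\end{equation*}
so that $s<r^2$.

For $s$ near $r^2$, the function $\Sigma_u(s) := -2\dot{f}_u(s)/f_u(s)$ solves $2\dot{\Sigma} = \Sigma^2-s$ on $[0,t]$, with $\Sigma_0=1$ and $\Sigma_u(r^2) = w_{\star}(u)+\kappa$. Its derivative $v$ with respect to $s$ solves $\dot{v} = \Sigma v-1/2$ with $v(0)=0$. Hence $\Sigma_t(r^2) = \kappa$ and $\Sigma_t'(r^2)<0$. The quantity $sf_u^2-4\dot{f}_u^2$ does not depend on $u$ and equals $s-1$. Therefore
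\begin{equation*}
X_t(s) = \frac{s-\kappa^2}{s-\Sigma_t(s)^2}, \qquad X_t'(r^2) = \frac{2\kappa\,\Sigma_t'(r^2)}{r^2-\kappa^2}<0.
\end{equation*}
Since $X_t' \geq 0$ on $[b^2,\infty)$, we get $r^2<b^2$. By Proposition \ref{ProRange}(4), $[r^2,b^2)$ lies in the interior of the closure of $\Omega_{\kappa,t}$.

The map $z \mapsto \kappa^2+(1-\kappa^2)y(z)^2$ is conformal from $\D$ onto $\C \setminus (-\infty,\kappa^2]$, so $\Lambda_{\kappa,t}$ also differs from the interior of its closure. It is thus not a Jordan domain, which rules out a continuous injective extension of $\psi_{\kappa,t}^{-1}$.
\end{proof}

\begin{rem}
It is stated in the arXiv versions of \cite{Ham1} (Proposition 3.6) and \cite{Ham2} (Proposition 2.1) that the range of the inverse flow is always bounded by a simple closed curve. Proposition \ref{ProSlit} shows that this particular statement fails for a single projection with $\kappa>0$. None of the boundary regularity results of these papers is used above.
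\end{rem}

\begin{thebibliography}{99}
\bibitem{Biane1} P. Biane. Segal-Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.
\bibitem{Biane2} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.
\bibitem{Biane3} P. Biane. Processes with free increments. \emph{Math. Z.} 227 (1998), 143--174.
\bibitem{Col-Kem} B. Collins, T. Kemp. Liberation of projections. \emph{J. Funct. Anal.} 266 (2014), 1988--2052. arXiv:1211.6037.
\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008), 118--143.
\bibitem{Dem-Ham} N. Demni, T. Hamdi. Inverse of the flow and moments of the free Jacobi process associated with a single projection. arXiv:1611.00233.
\bibitem{Dem-Ham2} N. Demni, T. Hamdi. Spectral distribution of the free Jacobi process with equal rank projections. arXiv:2501.07552.
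\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012), 1351--1368.
\bibitem{Dem-Hmi} N. Demni, T. Hmidi. Spectral distribution of the free Jacobi process associated with one projection. \emph{Colloq. Math.} 137 (2014), 271--296.
\bibitem{Dur} P. L. Duren. \emph{Theory of $H^p$ Spaces.} Academic Press, 1970.
\bibitem{Ham1} T. Hamdi. Liberation, free mutual information and orbital free entropy. arXiv:1702.05783.
\bibitem{Ham2} T. Hamdi. Free mutual information for two projections. arXiv:1710.05986.
\bibitem{Ham3} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. arXiv:1711.07382.
\bibitem{Izu-Ued} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015), 45--66.
\bibitem{Rog} W. Rogosinski. \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. \emph{Math. Z.} 35 (1932), 93--121.
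\bibitem{Voi} D. V. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory. VI. Liberation and mutual free information. \emph{Adv. Math.} 146 (1999), 101--166.
\bibitem{Voi2} D. V. Voiculescu. Analytic subordination consequences of free Markovianity. \emph{Indiana Univ. Math. J.} 51 (2002), 1161--1166.
\end{thebibliography}

\end{document}
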